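# Width-Free and Dimension-Free Test Error Bounds for Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent adversarial training of shallow ReLU networks with an exact adversary, for arbitrary data distributions and perturbation sets. The test error bound of Li and Telgarsky (2023) has a statistical term proportional to $(d+\sqrt{\tau m})/\sqrt n$, where $d$ is the dimension, $\tau$ the perturbation size, $m$ the width, and $n$ the sample size. They asked whether the width can be removed. For the same algorithm, we reduce this factor to $\sqrt{(1+\tau d)/n}$, up to logarithms. With small steps and a wide network we reduce it to $1/\sqrt n$, the best dimension-free rate even without an adversary. We also show that small steps are needed for this: with the textbook step size, the same training procedure can overfit by a constant. Finally, we remove the need to know the distance to the comparator. As a consequence, for every distribution and almost every radius of a norm-bounded attack, training approaches the optimal adversarial risk at a polynomial rate.

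## 1 Introduction

An accurate neural network can often be fooled by very small changes to its inputs (Szegedy et al., 2014). The usual remedy is *adversarial training*, which runs gradient descent on attacked copies of the data. In experiments, this method benefits from wide networks (Madry et al., 2018) and from stopping early (Rice et al., 2020).

Li and Telgarsky (2023) proved a test error guarantee for this method with no assumption on the distribution beyond bounded inputs. They train a shallow ReLU network with output scale $\rho$ for at most $t$ steps of size $\eta$, and compare it with any linearized network $Z$ within distance $R$ of initialization. Their Theorem 4.1 bounds the adversarial logistic risk by

$$
\frac{2}{2-\eta\rho^2}\left[\mathcal R^{(0)}(Z)+\widetilde O\left(\frac{R^2}{\eta t}+\frac{\rho R\,(d+\sqrt{\tau m})}{\sqrt n}+\frac{\rho R^{4/3}d^{1/3}}{m^{1/6}}\right)\right]. \tag{1}
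$$

The last term calls for a wide network, but once $\tau m\ge n$ the middle term is no better than the trivial bound $O(\rho R)$. They left open whether this dependence on width is necessary.

We show that it is not, and that the dependence of the statistical term on dimension can also be removed by taking smaller steps. To our knowledge, (1) was the best previous bound for this algorithm at this level of generality. Like that bound, ours assume an exact attack and concern networks near initialization.

### 1.1 Our Contributions

1. **Approximating optimal adversarial predictors (Section 3).** We construct infinite-width networks of explicit norm that compete with every measurable predictor facing a slightly stronger adversary (cf. Lemma 3.1). For almost every attack radius, the extra strength costs little (cf. Lemma 3.2).

2. **Adversarial training (Section 4).**

   (a) **No cost for width.** We replace $d+\sqrt{\tau m}$ in (1) by $\sqrt{1+\tau d}$, without changing the algorithm or worsening the other terms (cf. Theorem 4.1).

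   (b) **No cost for dimension.** With smaller steps and sufficient width, the excess risk is $\widetilde O(\rho R/\sqrt n)$ for all perturbation sets (cf. Corollary 4.2).

   (c) **No knowledge of the comparator.** A fixed number of steps competes with all $Z$ at once (cf. Theorem 4.3). For every distribution and almost every radius, this gives excess risk $\widetilde O(n^{-1/(d+3)})$ over all measurable predictors (cf. Corollary 4.4).

   (d) **Lower bounds.** The rate in (b) is unimprovable for any learner, the rate in (a) is unimprovable for uniform convergence, and the cost of large steps in our dimension-free bound is incurred by the actual algorithm (cf. Theorem 4.5).

## 2 Related Work

**Near-initialization.** Gao et al. (2019) and Zhang et al. (2020) bound the adversarial training error of wide networks. Li and Telgarsky (2023) bound the test error, building on Ji et al. (2021). We keep their model and their early stopping argument, and replace their generalization analysis.

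**Adversarial generalization bounds.** Yin et al. (2019), Awasthi et al. (2020), and Xiao et al. (2024) bound adversarial Rademacher complexity through norms of the weights, rather than distance from initialization. The idea of covering a function class uniformly over perturbed inputs appears in Mustafa et al. (2022) and Mousavi-Hosseini et al. (2024). We apply that idea to the discontinuous gradient features of a ReLU network, using the dual Sudakov inequality to obtain the sharp dependence on $\tau d$.

**Stability.** Our stability recursion is that of Bassily et al. (2020) for nonsmooth convex losses, with an extra term for nonconvexity. Xing et al. (2021) and Xiao et al. (2022) study the stability of adversarial training. Richards and Kuzborskij (2021) use the near-convexity of wide smooth networks to prove stability. Closest to this part of our work, Zhang et al. (2024) analyze adversarial training of two-layer networks through stability. They allow general initializations but require a smooth activation, which excludes the ReLU.

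**Lower bounds.** In stochastic convex optimization, Feldman (2016) shows that uniform convergence depends on dimension, and Amir et al. (2021) show that gradient descent can overfit; see Burla and Livni (2026) for recent progress. We realize their mechanisms with a randomly initialized ReLU network and the logistic loss.

**Rates to the optimal risk.** Peng (2026) and Zhang et al. (2026) obtain adversarial rates under smoothness assumptions, and Kim and Kwon (2026) treat regularized transport costs in place of hard perturbation sets. Comparison with a stronger adversary is known as *tolerance* (Ashtiani et al., 2023). Bhattacharjee et al. (2023) observe that the optimal robust loss changes slowly near a random radius, and Lemma 3.2 is a version of that observation. Our representation by threshold features follows Barron (1993) and Ji et al. (2020).

## 3 Approximating Optimal Adversarial Predictors

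This section constructs the comparators used in Corollary 4.4.

### 3.1 Setting

Let $X$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mu$ be a Borel distribution on $X\times\{\pm1\}$. Each $x$ has a nonempty closed perturbation set $\mathcal P(x)\subseteq X$, and $\mathcal P$ is upper hemicontinuous. Put $\tau=\sup\{\|x'-x\|:x\in X,\ x'\in\mathcal P(x)\}\le2$. With $\ell(z)=\ln(1+e^{-z})$, define

$$
\ell_{\rm A}(g;x,y)=\sup_{x'\in\mathcal P(x)}\ell(yg(x')),\qquad \mathcal R(g)=\mathbb E_\mu\,\ell_{\rm A}(g;x,y).
$$

For Borel $g$ the integrand is universally measurable. Let $\mathcal R^*(\mathcal P)$ be the infimum of $\mathcal R(g)$ over Borel $g$. We also use the enlarged sets

$$
\mathcal P^\gamma(x)=\{x'\in X:\operatorname{dist}(x',\mathcal P(x))\le\gamma\}.
$$

Throughout, $c$ and $C$ are positive absolute constants and $C_d$ depends only on $d$. Their values may change between occurrences.

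### 3.2 Results

A predictor that withstands $\mathcal P^\gamma$ can be averaged at scale $\gamma$ and still withstand $\mathcal P$. This gives a smooth comparator without any smoothness assumption on $\mu$.

**Lemma 3.1.** *Let $\gamma\in(0,1]$, $M\ge1$, and $w\sim N(0,I_{d+1})$. There is a function $u:\mathbb R^{d+1}\to\mathbb R$ with*

$$
\mathbb E\,u(w)^2\le C_dM^2\gamma^{-(d+1)},\qquad \|u\|_\infty\le C_dM\gamma^{-(d+1)},
$$

*such that $h(x)=\mathbb E\,u(w)\mathbf 1[w^\top(x;1)\ge0]$ satisfies $\mathcal R(h)\le\mathcal R^*(\mathcal P^\gamma)+2e^{-M}$.*

Now fix any norm $\|\cdot\|_\circ$ on $\mathbb R^d$, and let $\mathcal P_s(x)=\{x'\in X:\|x'-x\|_\circ\le s\}$.

**Lemma 3.2.** *For every $\mu$ and Lebesgue-almost every $s>0$, there is $C'<\infty$ such that $\mathcal R^*(\mathcal P_s^\gamma)\le\mathcal R^*(\mathcal P_s)+C'\gamma$ for all $\gamma>0$.*

## 4 Adversarial Training

### 4.1 Setting

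We use the model and algorithm of Li and Telgarsky (2023). For $W\in\mathbb R^{m\times d}$ with rows $w_j^\top$, the network is

$$
f(W;x)=\frac{\rho}{\sqrt m}\sum_{j=1}^ma_j\max\{0,w_j^\top x\}.
$$

The $a_j$ are independent uniform signs and are not trained. The initial matrix $W_0$ has independent standard Gaussian entries. Matrices carry the Frobenius norm, and $\mathcal B(r)=\{W:\|W-W_0\|\le r\}$.

Let $\phi_W(x)$ have rows $a_j\mathbf 1[w_j^\top x\ge0]\,x^\top/\sqrt m$, and put $\phi=\phi_{W_0}$. The linearized network is $f^{(0)}(W;x)=\rho\langle\phi(x),W\rangle$. Given an i.i.d. sample $(x_k,y_k)_{k=1}^n$, write $\mathcal R(W)$ and $\widehat{\mathcal R}(W)$ for the population and empirical adversarial risks of $f(W;\cdot)$. A superscript $(0)$ means that $f^{(0)}$ replaces $f$. All of these losses and risks are $\rho$-Lipschitz in $W$.

The attack is a fixed measurable rule that maps $(W,x,y)$ to a maximizer $x'\in\mathcal P(x)$ of $\ell(yf(W;x'))$. Training uses

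$$
G(W;x,y)=\rho y\,\ell'(yf(W;x'))\,\phi_W(x'),\qquad W_{i+1}=W_i-\frac\eta n\sum_{k=1}^nG(W_i;x_k,y_k).
$$

Given a stopping radius $B$, call $W_i$ *eligible* if $i\le t$ and $W_0,\dots,W_i\in\mathcal B(B)$. The output $W_{\le t}$ is an eligible iterate of least empirical risk.

For $\delta\in(0,1)$, our bounds involve

$$
T=\eta\rho^2t,\qquad L=\ln\frac{en}\delta,\qquad \nu=\min\left\{1,\frac{d\ln(em)+\ln(1/\delta)}m\right\},\qquad \omega(r)=\left(\frac{r^2}m\right)^{1/6}+\sqrt\nu.
$$

Here $T$ is the effective training time. The quantity $\omega(r)$ measures how far the features move within $\mathcal B(r)$, and it vanishes as $m\to\infty$.

### 4.2 Results

**Theorem 4.1.** *Let $\eta\rho^2<2$, $R\ge1$, and $B=2R$. Let $Z\in\mathcal B(R)$ be a matrix that may depend on the initialization but not on the sample. Define*

$$
\mathsf{Err}=\frac{\rho R}{\sqrt n}+\rho R\,\omega(R)+\min\left\{\rho R\sqrt{\frac{\tau d}n},\ \ \frac Tn+\frac T{\sqrt t}+T\omega(R)\right\}.
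$$

*With probability at least $1-\delta$, both of the following hold:*

$$
\mathcal R(W_{\le t})\le\frac2{2-\eta\rho^2}\left[\mathcal R^{(0)}(Z)+\frac{R^2}{2\eta t}+CL^2\,\mathsf{Err}\right], \tag{2}
$$

$$
\mathcal R(W_{\le t})\le\mathcal R^{(0)}(Z)+\frac{R^2}{2\eta t}+\frac{\eta\rho^2}2+CL^2\,\mathsf{Err}. \tag{3}
$$

Since $\sqrt\nu\le\nu^{1/6}$ and $R\ge1$, the first branch of the minimum already shows that (2) implies (1). Every occurrence of $m$ is now in a term that vanishes as the width grows.

To see the effect on sample size, fix $d$ and $\tau>0$, and write $\rho R=R_\epsilon$ as in Corollary 4.2 of Li and Telgarsky. That corollary uses $n=\widetilde\Omega(R_\epsilon^{10}/\epsilon^{10})$ samples to reach excess risk $\epsilon$. With the same parameters, (2) needs only $\widetilde O(R_\epsilon^2/\epsilon^2)$.

The second branch removes the dimension and the perturbation size from the statistical term.

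**Corollary 4.2.** *In Theorem 4.1, suppose $\rho R\le n$ and take $t=n^2$ and $\eta=R/(\rho n^{3/2})$. Suppose $\omega(R)\le1/n$, which holds for all $m=\widetilde\Omega(R^2n^6+dn^2)$. Then with probability at least $1-\delta$,*

$$
\mathcal R(W_{\le t})\le\mathcal R^{(0)}(Z)+CL^2\frac{\rho R}{\sqrt n}.
$$

The stopping rule above uses $R$, an assumption that Li and Telgarsky left for future work. The next result drops it without using a validation set.

**Theorem 4.3.** *Let $B=\infty$, so that all of $W_0,\dots,W_t$ are eligible. For any $\eta,\rho,t,m$, with probability at least $1-\delta$,*

$$
\mathcal R(W_{\le t})\le\min_Z\left\{\mathcal R^{(0)}(Z)+\frac{2\|Z-W_0\|^2}{\eta t}\right\}+CL^3\,T\left(\frac1n+\frac1t+\omega(\eta\rho t)+\min\left\{\frac{\tau d}n,\frac1{\sqrt t}\right\}\right).
$$

To compete with all measurable predictors, we supply a bias by feeding the network $(x;1)/\sqrt2$. The adversary cannot alter the last coordinate.

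**Corollary 4.4.** *Use these augmented inputs. For $n\ge3$, set*

$$
\gamma=n^{-1/(d+3)},\qquad \rho=\gamma,\qquad \eta=1/\gamma,\qquad t=n,\qquad B=\infty,
$$

*and take any $m\ge n^8$. For every $\mu$ and $\mathcal P$, with probability at least $1-n^{-2}$,*

$$
\mathcal R(W_{\le t})\le\mathcal R^*(\mathcal P^\gamma)+C_d\,\gamma\ln^3n.
$$

*Consequently, for every $\mu$, every norm, and almost every $s>0$, there is $C'$ independent of $n$ such that training against $\mathcal P_s$ gives, with the same probability,*

$$
\mathcal R(W_{\le t})\le\mathcal R^*(\mathcal P_s)+C'\,n^{-1/(d+3)}\ln^3n.
$$

Theorem 3.3 of Li and Telgarsky turns excess logistic risk $\epsilon$ into excess adversarial zero-one risk $O(\sqrt\epsilon)$ at the best threshold, so the zero-one rate is polynomial too.

"Almost every" cannot be replaced by "every." For $d=2$ and Euclidean radius $1/4$, take any distribution of $(v,y)\in[0,1/2]\times\{\pm1\}$ and put $x=(v,y/4)$. Perturbation balls with opposite labels meet only at points $(v,0)$. The optimal adversarial risk is therefore the ordinary Bayes logistic risk of $(v,y)$, and $\mathcal R(g)\ge\mathbb E\,\ell(yg(v,0))$. A polynomial rate for all distributions at this radius would contradict the slow rate theorem of Devroye (1982).

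Our last result shows in what sense the statistical terms of Theorem 4.1 are sharp.

**Theorem 4.5.**

1. *(Any learner.) Let $d\le n$, $\rho\le\sqrt{d/n}$, $m\ge8\ln(4d)$, $R=5d/(\rho\sqrt n)$, and $\mathcal P(x)=\{x\}$. With probability at least $1/2$ over initialization, for every learning rule $\hat g$ there is $\mu$ with*
$$
\mathbb E\,\mathcal R(\hat g)\ge\min_{Z\in\mathcal B(R)}\mathcal R^{(0)}(Z)+c\,\rho R/\sqrt n.
$$

2. *(Uniform convergence.) Let $d\ge4$ and $\tau\in(0,1]$. There are $\mu$ and $\mathcal P$, with perturbations of size at most $\tau$, such that the following holds when $r$ and $m$ are large enough in terms of $d$ and $\tau$. With probability at least $1/2$ over initialization, for all $n$,*
$$
\mathbb E\sup_{V\in\mathcal B(r)}\big(\mathcal R^{(0)}(V)-\widehat{\mathcal R}^{(0)}(V)\big)\ge c\,\rho r\sqrt{\tau\min\{1,d/n\}}.
$$

3. *(Gradient descent.) Let $n,t\ge C$ and $q\in(0,1]$. There are $d,\mu,\mathcal P$ such that the following holds when $\rho$ is small enough, $\eta=q/\rho^2$, and $m$ is then large enough. For any $B\ge2\eta\rho\sqrt t$, with probability at least $1/2$,*
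$$
\mathcal R(W_{\le t})\ge\mathcal R(W_0)+c\,T/\sqrt t.
$$

In part 3, take $q=1/\sqrt t$ and $R=1/\rho$. Then $\eta=R/(\rho\sqrt t)$ is the textbook step size, and the excess risk over $Z=W_0$ is a constant however large $n$ and $t$ are. Thus the minimum in $\mathsf{Err}$ cannot be deleted.

### 4.3 Proof Sketch of Theorem 4.1

We combine two generalization bounds with an optimization bound. They hold for every initialization in an event $\mathcal E$ of probability at least $1-\delta$, defined in Lemma A.1. Complete proofs are in the appendix.

#### 4.3.1 Generalization

We measure the generalization gap relative to its value at initialization:

$$
\Gamma(W)=\big(\mathcal R(W)-\widehat{\mathcal R}(W)\big)-\big(\mathcal R(W_0)-\widehat{\mathcal R}(W_0)\big).
$$

The subtracted term cancels when two networks are compared. On $\mathcal B(r)$, the centered losses are bounded by $\rho r$ in any dimension.

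**Lemma 4.6.** *On $\mathcal E$, for each $r>0$, with probability at least $1-\delta$ over the sample,*

$$
\sup_{W\in\mathcal B(r)}|\Gamma(W)|\le CL^{3/2}\rho r\left(\sqrt{\frac{1+\tau d}n}+\omega(r)\right).
$$

The width enters (1) through a Euclidean cover of parameter space. We instead cover in a seminorm that records only the effect of parameters on perturbed inputs. By the dual Sudakov inequality, the size of this cover is governed by the Gaussian widths of the sets $\{\phi(x')-\phi(x_k):x'\in\mathcal P(x_k)\}$. These sets have radius about $\sqrt\tau$ and the entropy of $O(d)$-dimensional sets.

By Theorem 4.5(2), a bound over the whole ball cannot remove $d$. Our second bound therefore concerns only the iterates.

**Lemma 4.7.** *On $\mathcal E$, for $0<r\le B<\infty$, with probability at least $1-\delta$ over the sample, every eligible $W_i\in\mathcal B(r)$ satisfies*

$$
|\Gamma(W_i)|\le C\rho r\sqrt{\frac Ln}+CL^2\,T\left(\frac1n+\frac1{\sqrt t}+\omega(B)\right).
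$$

The adversarial loss is neither smooth nor convex, and the attack can jump. Nevertheless, the loss obeys the subgradient inequality up to an error $C\rho\,\omega(B)\|V-W\|$, which is enough to make training stable.

#### 4.3.2 Optimization

**Lemma 4.8.** *On $\mathcal E$, the following hold for every sample.*

1. *If $\eta\rho^2<2$, $B=2R$, and $Z\in\mathcal B(R)$, then*
$$
\widehat{\mathcal R}(W_{\le t})-\frac{\eta\rho^2}2\min\{1,\widehat{\mathcal R}(W_{\le t})\}\le\widehat{\mathcal R}(Z)+\frac{R^2}{2\eta t}+C\rho R\,\omega(R).
$$

2. *If $B=\eta\rho t$ and $Z\in\mathcal B(B)$, then*
$$
\widehat{\mathcal R}(W_{\le t})+\frac{\|W_{\le t}-W_0\|^2}{6\eta t}\le\widehat{\mathcal R}(Z)+\frac{\|Z-W_0\|^2}{\eta t}+CT\left(\frac1t+\omega(B)\right).
$$

Part 1 follows the argument of Li and Telgarsky. In part 2, the squared distance on the left absorbs the dependence of the generalization bounds on $r$, which is why Theorem 4.3 needs no stopping radius.

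## 5 Discussion and Open Problems

**Norm balls.** Parts 2 and 3 of Theorem 4.5 use specially designed perturbation sets, and part 3 uses exponentially large dimension. We do not know whether large steps cause the same overfitting for $\ell_2$ or $\ell_\infty$ balls.

**Moderate width.** Theorem 4.1 holds at every width, but Corollaries 4.2 and 4.4 use large polynomial widths. How wide must a network be to attain the dimension-free rate?

**Rates at typical radii.** We do not claim that the exponent $1/(d+3)$ is optimal. The best exponent may depend on the attack norm.

**Weaker attacks.** Exact maximization gives the approximate subgradient inequality for the adversarial loss. Our results do not cover heuristic attacks such as PGD.

## A Appendix

We use symmetrization, Rademacher contraction, Dudley's entropy integral, and the Hoeffding and McDiarmid inequalities in their textbook forms. We also use the following results, where $\|\cdot\|_p$ is the $L_p$ norm of a random variable and $p\ge2$.

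- **(F1) Relative VC bound** (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension at most $v$, where $v\ge1$, and $m$ i.i.d. points, with probability at least $1-\delta$ every set $A$ in the class has empirical measure at most $2\Pr(A)+C(v\ln(em)+\ln(1/\delta))/m$.
- **(F2) VC entropy** (Haussler, 1995). For $\epsilon\le1$, the indicators of such a class have an $\epsilon$-cover of size $(C/\epsilon)^{Cv}$ in $L_2$ of any probability measure.
- **(F3) Dual Sudakov inequality** (due to Pajor and Tomczak-Jaegermann; see Ledoux and Talagrand, 1991, Section 3.3). Let $N$ be a seminorm on a Euclidean space and $\Xi$ a standard Gaussian vector. The Euclidean unit ball has an $\epsilon$-cover in $N$ of log-size at most $C(\mathbb EN(\Xi))^2/\epsilon^2$.
- **(F4) Contraction of moments** (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\psi_j$ are 1-Lipschitz and vanish at $0$, and the $a_j$ are independent uniform signs, then for bounded $U\subset\mathbb R^m$,
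$$
\Big\|\sup_{u\in U}\Big|\sum_ja_j\psi_j(u_j)\Big|\Big\|_p\le2\Big\|\sup_{u\in U}\Big|\sum_ja_ju_j\Big|\Big\|_p.
$$
- **(F5) Marcinkiewicz–Zygmund inequality.** For i.i.d. centered $Y_k$, we have $\|\frac1n\sum_{k=1}^nY_k\|_p\le C\sqrt{p/n}\,\|Y_1\|_p$.
- **(F6) Uniform stability** (Bousquet et al., 2020). Suppose a deterministic algorithm has losses in an interval of length $M$, and replacing one training example changes its loss at any test example by at most $\beta$. With probability at least $1-\delta$, its population and empirical risks differ by at most $C\beta\ln(en)\ln(e/\delta)+CM\sqrt{\ln(e/\delta)/n}$.

Dividing $\delta$ by an absolute constant changes only the constants in our bounds, so we take finite union bounds without further comment.

### A.1 Approximation Proofs

**Proof of Lemma 3.1.** Choose $g$ whose risk against $\mathcal P^\gamma$ is within $e^{-M}$ of optimal. Clip it to $[-M,M]$, which adds at most $\ell(M)\le e^{-M}$ to the loss. Extend it to $\mathbb R^d$ by $\bar g(x)=g(\Pi x)\mathbf 1[\|x\|\le2]$, where $\Pi$ is the projection onto $X$.

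Fix a smooth probability density $\varphi$ supported in $X$, and let $h=\bar g*\gamma^{-d}\varphi(\cdot/\gamma)$. If $x'\in\mathcal P(x)$ and $\|v\|\le\gamma$, then $\Pi(x'+v)\in\mathcal P^\gamma(x)$. So $h(x')$ is an average of values of $g$ on $\mathcal P^\gamma(x)$. Since $\ell$ is monotone, $\mathcal R(h)\le\mathcal R^*(\mathcal P^\gamma)+2e^{-M}$.

It remains to represent $h$ on $X$. Write $h(x)=\int\hat h(\xi)e^{i\xi^\top x}d\xi$, and let $\theta$ be uniform on the unit sphere. In polar coordinates,

$$
h(x)=\mathbb E_\theta F_\theta(\theta^\top x),\qquad F_\theta(s)=\frac{|S^{d-1}|}2\int_{\mathbb R}\hat h(r\theta)|r|^{d-1}e^{irs}\,dr,
$$

and $F_\theta$ is real. Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Then $\psi(\theta,s)=(\chi F_\theta)'(s)$ satisfies

$$
h(x)=\mathbb E_\theta\int\psi(\theta,s)\mathbf 1[s\le\theta^\top x]\,ds\qquad\text{for }x\in X.
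$$

For Gaussian $w=(v;b)$, the variables $\theta=v/\|v\|$ and $s=-b/\|v\|$ are independent, and $s$ has a continuous positive density $p_d$. Hence $u(w)=\psi(\theta,s)/p_d(s)$ represents $h$.

Finally, $\hat h(\xi)$ is a constant multiple of $\hat{\bar g}(\xi)\hat\varphi(\gamma\xi)$, and $\hat\varphi$ decays faster than any polynomial. Plancherel's theorem gives

$$
\mathbb Eu^2\le C_d\int|\hat h(\xi)|^2\|\xi\|^{d-1}(1+\|\xi\|^2)\,d\xi\le C_d\gamma^{-(d+1)}\int\bar g^2\le C_dM^2\gamma^{-(d+1)}.
$$

Since $|\hat{\bar g}|\le C_dM$, we also have

$$
\|u\|_\infty\le C_dM\sup_\theta\int|\hat\varphi(\gamma r\theta)|(|r|^{d-1}+|r|^d)\,dr\le C_dM\gamma^{-(d+1)}.\qquad\square
$$

**Proof of Lemma 3.2.** The function $s\mapsto\mathcal R^*(\mathcal P_s)$ is nondecreasing and takes values in $[0,\ln2]$. It therefore has a finite derivative almost everywhere, and its right difference quotients are bounded at each such point. By equivalence of norms, $\mathcal P_s^\gamma(x)\subseteq\mathcal P_{s+b\gamma}(x)$ for a constant $b$ depending only on the norm. $\square$

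### A.2 Generalization Proofs

We first control the features uniformly over all inputs, including those chosen by the attack.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ over initialization on which, for all $r>0$, all $V,W\in\mathcal B(r)$, all $x,x'\in X$, and $y=\pm1$,*

$$
\|\phi(x)-\phi(x')\|^2\le C(\|x-x'\|+\nu), \tag{4}
$$

$$
\|\phi_W(x)-\phi(x)\|\le C\omega(r),\qquad |f(W;x)-f^{(0)}(W;x)|\le C\rho r\,\omega(r), \tag{5}
$$

$$
\ell_{\rm A}(V;x,y)\ge\ell_{\rm A}(W;x,y)+\langle G(W;x,y),V-W\rangle-C\rho\,\omega(r)\|V-W\|. \tag{6}
$$

*Proof.* Let $\mathcal E$ be the event in (F1) for the rows $w_{0,j}$ of $W_0$ and the class of central slabs and symmetric differences of two homogeneous halfspaces. This class has VC dimension $O(d)$.

Inequality (4) is immediate if $x$ or $x'$ is zero. Otherwise let $\theta$ be their angle. Their activation patterns differ on a fraction at most $2\theta/\pi+C\nu$ of the neurons, so

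$$
\|\phi(x)-\phi(x')\|\le\|x-x'\|+\|x\|\sqrt{2\theta/\pi+C\nu}.
$$

Now (4) follows from $\|x\|\theta\le\pi\|x-x'\|$ and $\|x-x'\|\le2$.

For (5), assume $x\ne0$ and let $b>0$. Neuron $j$ can change activation only if $|w_{0,j}^\top x|\le b\|x\|$ or $\|w_j-w_{0,j}\|>b$. The fraction of such neurons is at most $2b+C\nu+r^2/(mb^2)$. Taking $b=(r^2/m)^{1/3}$ proves the first inequality in (5). The second follows by taking $W_0$ as one endpoint in the identity

$$
f(V;x)-f(W;x)=\rho\int_0^1\langle\phi_{W+s(V-W)}(x),V-W\rangle\,ds.
$$

The same identity shows that, for every input $x'$, the difference $f(V;x')-f(W;x')$ is within $C\rho\,\omega(r)\|V-W\|$ of $\rho\langle\phi_W(x'),V-W\rangle$. Take $x'$ to be the attack at $(W,x,y)$. By convexity of $\ell$,

$$
\ell_{\rm A}(V;x,y)\ge\ell(yf(V;x'))\ge\ell_{\rm A}(W;x,y)+y\,\ell'(yf(W;x'))\big(f(V;x')-f(W;x')\big).
$$

Since $|\ell'|\le1$, this proves (6). $\square$

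**Proof of Lemma 4.6.** By (5), replacing $f$ by $f^{(0)}$ changes $\Gamma$ by at most $C\rho r\,\omega(r)$ on $\mathcal B(r)$. The centered losses are bounded by $\rho r$. By symmetrization, contraction, and McDiarmid's inequality, it suffices, up to an additive $C\rho r\sqrt{L/n}$, to bound the Rademacher complexity of the margins

$$
\inf_{x'\in\mathcal P(x_k)}y_kf^{(0)}(V;x')=y_kf^{(0)}(V;x_k)+\rho D_k(V),\qquad V\in\mathcal B(r),
$$

where

$$
D_k(V)=\inf_{A\in S_k}y_k\langle A,V\rangle,\qquad S_k=\{\phi(x')-\phi(x_k):x'\in\mathcal P(x_k)\}.
$$

The first summand is linear in $V$ and contributes at most $\rho r/\sqrt n$. For the second, define the seminorms

$$
N_k(U)=\sup_{A\in S_k}|\langle A,U\rangle|,\qquad N(U)^2=\frac1n\sum_kN_k(U)^2.
$$

Then $|D_k(V)-D_k(V')|\le N_k(V-V')$. By (4), each $S_k$ lies in the ball about the origin of radius $\lambda=C\sqrt{\tau+\nu+1/n}$.

The distance between $\phi(x)$ and $\phi(x')$ is at most $\|x-x'\|$ plus the normalized Euclidean distance between their activation patterns. Cover the inputs by a volume argument and the patterns by (F2). This gives an $\epsilon$-cover of $S_k$ of size $(C/\epsilon)^{Cd}$ for $\epsilon\le1$, whatever the width.

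For a standard Gaussian matrix $\Xi$, Dudley's integral now gives $\mathbb EN_k(\Xi)\le C\lambda\sqrt{dL}$, using $\lambda\ge n^{-1/2}$. As $N_k$ is $\lambda$-Lipschitz, the Gaussian Poincaré inequality bounds its variance by $\lambda^2$. Therefore $\mathbb EN(\Xi)\le C\lambda\sqrt{dL}$.

Consider the vectors $\big((D_k(V)-D_k(W_0))/r\big)_{k\le n}$ for $V\in\mathcal B(r)$. In the empirical $L_2$ norm they have length at most $\lambda$. By (F3), they have an $\epsilon$-cover of log-size at most $C\lambda^2dL/\epsilon^2$. Their Rademacher complexity is thus at most

$$
\min\left\{\lambda,\ \frac{C\lambda}{\sqrt n}+\frac C{\sqrt n}\int_{\lambda/\sqrt n}^\lambda\frac{\lambda\sqrt{dL}}\epsilon\,d\epsilon\right\}\le CL^{3/2}\lambda\min\left\{1,\sqrt{\frac dn}\right\}\le CL^{3/2}\left(\sqrt{\frac{1+\tau d}n}+\sqrt\nu\right).
$$

Multiplying by $\rho r$ completes the proof. $\square$

**Proof of Lemma 4.7.** Let $U_i$ be the sequence obtained by projecting onto $\mathcal B(B)$ after each training step. Then $U_i=W_i$ whenever $W_i$ is eligible. Let $U_i'$ be the corresponding sequence for a sample differing in one example, and put $\Delta_i=\|U_i-U_i'\|$.

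For a shared example, adding the two instances of (6) gives

$$
\langle G(U_i;x,y)-G(U_i';x,y),U_i-U_i'\rangle\ge-C\rho\,\omega(B)\Delta_i.
$$

For the replaced example, the corresponding inner product is at least $-2\rho\Delta_i$, since $\|G\|\le\rho$. Projection is nonexpansive, so

$$
\Delta_{i+1}^2\le\Delta_i^2+C\eta\rho\,(\omega(B)+1/n)\Delta_i+4\eta^2\rho^2.
$$

Summing, $\Delta=\max_{i\le t}\Delta_i$ satisfies $\Delta^2\le C\eta\rho t(\omega(B)+1/n)\Delta+4\eta^2\rho^2t$. Hence

$$
\rho\Delta\le\beta:=CT\big(1/n+1/\sqrt t+\omega(B)\big).
$$

Let $V_i$ be the projection of $U_i$ onto $\mathcal B(r)$. For fixed $i$, the algorithm returning $V_i$ is $\beta$-stable for the loss $\ell_{\rm A}(\cdot\,;x,y)-\ell_{\rm A}(W_0;x,y)$, which lies in $[-\rho r,\rho r]$.

Apply (F6) with a union bound over the multiples of $\lceil t/n\rceil$ in $[0,t]$, of which there are at most $n+1$. At these indices, $|\Gamma(V_i)|\le CL^2\beta+C\rho r\sqrt{L/n}$. Every other index is within $t/n$ steps of one of them. Each step moves $V_i$ by at most $\eta\rho$, and $\Gamma$ is $2\rho$-Lipschitz, so extending to all indices costs $2T/n$. Finally, $V_i=W_i$ for the iterates in the statement. $\square$

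The next lemma controls the network at initialization.

**Lemma A.2.** *For $x\in X$, $s\in[0,2]$, and $p\ge2$,*

$$
\Big\|\sup_{\|x'-x\|\le s}|f(W_0;x')|\Big\|_p\le C\rho\,(s\sqrt d+\sqrt p).
$$

*Moreover, with probability at least $1-\delta$, the gap $\Gamma_0=\mathcal R(W_0)-\widehat{\mathcal R}(W_0)$ satisfies $|\Gamma_0|\le CL\rho\sqrt{(1+\tau d)/n}$.*

*Proof.* The value $f(W_0;x)$ is a normalized sum of independent centered subgaussian variables, so its $L_p$ norm is at most $C\rho\sqrt p$. Condition on $W_0$ and apply (F4) to the increments from $x$ to $x'$. Their supremum has $L_p$ norm at most $2\rho s$ times that of $\|m^{-1/2}\sum_ja_jw_{0,j}\|$. The vector inside is standard Gaussian in $\mathbb R^d$, which gives the first claim.

It follows that $\|\ell_{\rm A}(W_0;x,y)-\ln2\|_p\le C\rho(\tau\sqrt d+\sqrt p)$ for each $(x,y)$. Apply (F5) conditionally on initialization, and then integrate, to get

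$$
\|\Gamma_0\|_p\le C\rho\sqrt{p/n}\,(\tau\sqrt d+\sqrt p).
$$

The second claim follows from Markov's inequality with $p=2L$, and $\tau^2\le2\tau$. $\square$

### A.3 Optimization Proofs

**Proof of Lemma 4.8.** Since $|\ell'|\le\min\{1,\ell\}$, the averaged gradient at $W_i$ has squared norm at most $\rho^2\min\{1,\widehat{\mathcal R}(W_i)\}$. For $W_i,Z\in\mathcal B(B)$, expanding the square and using (6) gives

$$
\|W_{i+1}-Z\|^2\le\|W_i-Z\|^2-2\eta\big(\widehat{\mathcal R}(W_i)-\widehat{\mathcal R}(Z)\big)+\eta^2\rho^2\min\{1,\widehat{\mathcal R}(W_i)\}+C\eta\rho B\,\omega(B). \tag{7}
$$

For part 1, let $t'$ be the smaller of $t$ and the first time the iterates leave $\mathcal B(B)$. Sum (7) over $i<t'$. These iterates are eligible, and $v\mapsto v-\frac{\eta\rho^2}2\min\{1,v\}$ is increasing. The left side of part 1 is therefore at most

$$
\widehat{\mathcal R}(Z)+\frac{\|W_0-Z\|^2-\|W_{t'}-Z\|^2}{2\eta t'}+C\rho R\,\omega(R).
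$$

If $t'=t$, the fraction is at most $R^2/(2\eta t)$. Otherwise $\|W_{t'}-Z\|>R$, and the fraction is negative.

For part 2, each step has length at most $\eta\rho$, so all iterates are eligible. Note that $\rho B=T$, and put $\zeta=CT(1/t+\omega(B))$. Summing (7) over $i<t$ gives

$$
\widehat{\mathcal R}(W_{\le t})+\frac{\|W_t-Z\|^2}{2\eta t}\le\widehat{\mathcal R}(Z)+\frac{\|Z-W_0\|^2}{2\eta t}+\zeta. \tag{8}
$$

Next sum (7) with comparator $W_{\le t}$, starting from the index of $W_{\le t}$. No later iterate has smaller empirical risk, so $\|W_t-W_{\le t}\|^2\le2\eta t\zeta$. By the triangle inequality,

$$
\|W_t-Z\|^2\ge\tfrac13\|W_{\le t}-W_0\|^2-\|Z-W_0\|^2-2\eta t\zeta.
$$

Substituting this into (8) proves part 2. $\square$

### A.4 Adversarial Training Results

Both theorems start from the identity

$$
\mathcal R(W_{\le t})-\mathcal R(Z)=\widehat{\mathcal R}(W_{\le t})-\widehat{\mathcal R}(Z)+\Gamma(W_{\le t})-\Gamma(Z). \tag{9}
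$$

If $Z$ is independent of the sample, Hoeffding's inequality gives, with probability at least $1-\delta$,

$$
|\Gamma(Z)|\le C\rho\|Z-W_0\|\sqrt{L/n}. \tag{10}
$$

**Proof of Theorem 4.1 and Corollary 4.2.** Lemmas 4.6 and 4.7 with $r=2R$ give $|\Gamma(W_{\le t})|\le CL^2\,\mathsf{Err}$. Combining this with (5), (9), (10), and Lemma 4.8(1),

$$
\mathcal R(W_{\le t})\le\mathcal R^{(0)}(Z)+\frac{R^2}{2\eta t}+\frac{\eta\rho^2}2\min\{1,\widehat{\mathcal R}(W_{\le t})\}+CL^2\,\mathsf{Err}.
$$

Bounding the minimum by $1$ proves (3). For (2), use instead

$$
\min\{1,\widehat{\mathcal R}(W_{\le t})\}\le\mathcal R(W_{\le t})+|\Gamma(W_{\le t})|+\min\{1,|\Gamma_0|\}.
$$

By Lemma A.2 and $R\ge1$, we have $\eta\rho^2\min\{1,|\Gamma_0|\}\le\min\{T/t,\,2|\Gamma_0|\}\le CL\,\mathsf{Err}$. Moving $\frac{\eta\rho^2}2\mathcal R(W_{\le t})$ to the left proves (2).

In Corollary 4.2, $T=\rho R\sqrt n$ and $\sqrt t=n$. Thus $R^2/(\eta t)$, $\eta\rho^2$, and $\mathsf{Err}$ are all at most $C\rho R/\sqrt n$, and (3) gives the claim. $\square$

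**Proof of Theorem 4.3.** The iterates never leave $\mathcal B(\eta\rho t)$, so we may take $B=\eta\rho t$. Write $\omega=\omega(B)$ and $D=\|W_{\le t}-W_0\|$. Let $Z$ attain the minimum in the statement. It is independent of the sample. Comparing it with $W_0$ gives $2\|Z-W_0\|^2/(\eta t)\le\rho\|Z-W_0\|$, so $Z\in\mathcal B(B)$.

Apply Lemmas 4.6 and 4.7 at every radius $r=2^{-j}B$ with $0\le j\le\lceil\log_2n\rceil$. The union bound changes $L$ by a constant factor. The smallest of these radii with $r\ge D$ satisfies $r\le2D+B/n$. For any $b\ge0$,

$$
\rho rb\le\frac{r^2}{48\eta t}+12Tb^2\le\frac{D^2}{6\eta t}+\frac T{n^2}+12Tb^2.
$$

Use this with $b=CL^{3/2}\sqrt{(1+\tau d)/n}$ in Lemma 4.6, and with $b=C\sqrt{L/n}$ in Lemma 4.7. Since $\rho r\,\omega(r)\le T\omega$, we obtain

$$
|\Gamma(W_{\le t})|\le\frac{D^2}{6\eta t}+CL^3T\left(\frac1n+\omega+\min\left\{\frac{\tau d}n,\frac1{\sqrt t}\right\}\right).
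$$

Similarly, (10) gives $|\Gamma(Z)|\le\|Z-W_0\|^2/(\eta t)+CTL/n$, and (5) gives $\mathcal R(Z)\le\mathcal R^{(0)}(Z)+CT\omega$. Insert these bounds and Lemma 4.8(2) into (9). The terms in $D^2$ cancel, leaving the theorem. $\square$

**Proof of Corollary 4.4.** Take $\delta=n^{-2}/4$, so $L\le C\ln n$. Here $T=n\gamma$, $\eta\rho t=n$, and $\omega(n)\le C_d/n$. The last term in Theorem 4.3 is therefore at most $C_d\gamma\ln^3n$.

Take $u$ and $h$ from Lemma 3.1 with $M=\ln n$, so that $\|u\|_\infty\le C_dn\ln n$. Let $Z$ have rows

$$
z_j=w_{0,j}+\frac{\sqrt2\,a_j\,u(w_{0,j})}{\rho\sqrt m}\,e_{d+1}.
$$

For $\tilde x=(x;1)/\sqrt2$,

$$
f^{(0)}(Z;\tilde x)=f(W_0;\tilde x)+\frac1m\sum_ju(w_{0,j})\mathbf 1[w_{0,j}^\top\tilde x\ge0].
$$

Each of the following holds with probability at least $1-\delta$.

- By Lemma A.2 with center $0$ and $s=1$, the first term is at most $C_d\gamma\sqrt L$ in absolute value, uniformly in $x$.
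- By symmetrization, contraction, (F2), and McDiarmid's inequality, the second term is uniformly within $C\|u\|_\infty\sqrt{(d+L)/m}\le C_d\gamma$ of $h$.
- By Hoeffding's inequality, $\rho^2\|Z-W_0\|^2\le2\mathbb Eu^2+C\|u\|_\infty^2\sqrt{L/m}\le C_d\gamma^{-(d+1)}\ln^2n$.

Since $T=\gamma^{-(d+2)}$, these imply

$$
\mathcal R^{(0)}(Z)+\frac{2\|Z-W_0\|^2}{\eta t}\le\mathcal R^*(\mathcal P^\gamma)+C_d\gamma\ln^2n.
$$

This proves the first claim, and Lemma 3.2 gives the second. $\square$

### A.5 Lower Bound Proofs

Write $\operatorname{sig}(v)=1/(1+e^{-v})$. By the law of large numbers, for fixed nonzero $x,x'$ and $m\to\infty$,

$$
\langle\phi(x),\phi(x')\rangle\to K(x,x'):=\langle x,x'\rangle\,\frac{\pi-\angle(x,x')}{2\pi}. \tag{11}
$$

In parts 2 and 3, we specify a finite set $\mathcal P(x)\ni x$ at finitely many inputs and put $\mathcal P(x)=\{x\}$ elsewhere. Such a map is upper hemicontinuous.

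**Proof of Theorem 4.5(1).** We use Assouad's method. Put $b=\sqrt{d/n}$. For $\sigma\in\{\pm1\}^d$, let $x$ be uniform on $e_1,\dots,e_d$, with $\Pr(y=1\mid e_i)=\operatorname{sig}(b\sigma_i)$. The optimal predictor takes the value $b\sigma_i$ at $e_i$.

By the Hoeffding and Markov inequalities, with probability at least $1/2$ we have $\|\phi(e_i)\|^2\ge1/4$ for all $i$, and $\sum_if(W_0;e_i)^2\le2d\rho^2$. The $\phi(e_i)$ are orthogonal, so

$$
Z=W_0+\sum_i\frac{b\sigma_i-f(W_0;e_i)}{\rho\|\phi(e_i)\|^2}\,\phi(e_i)
$$

realizes the optimal predictor through $f^{(0)}$. It satisfies $\|Z-W_0\|^2\le24db^2/\rho^2\le R^2$.

Flipping one coordinate of $\sigma$ changes the law of the sample by Kullback–Leibler divergence $(n/d)\,b\tanh(b/2)\le1/2$, and hence by total variation at most $1/2$. For uniform $\sigma$, any rule thus predicts the wrong sign at $e_i$ with probability at least $1/4$. By Pinsker's inequality, each wrong sign adds at least $2(\operatorname{sig}(b)-1/2)^2/d\ge cb^2/d$ to the risk. For some $\sigma$, the expected excess risk is therefore at least $cb^2$, and $b^2=\rho R/(5\sqrt n)$. $\square$

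**Proof of Theorem 4.5(2).** We adapt the construction of Feldman (2016). Let $k=d-2$. By a volume argument, the unit ball of $\mathbb R^k$ contains $4^k$ points at mutual distance at least $1/4$. Lift them to unit vectors $u\in\mathbb R^{d-1}$, and map each to $(u\sin(\tau/2),\cos(\tau/2))$. The resulting unit vectors make angle $\tau/2$ with $e_d$, and their mutual angles lie in $[\tau/12,\tau]$.

Choose among them distinct points $v_1,\dots,v_k$ and $z_A$ for $A\subseteq[k]$. Let $x$ be uniform on the $v_i$, let $y=-1$, and put

$$
\mathcal P(v_i)=\{v_i\}\cup\{z_A:i\in A\},\qquad V_A=W_0+\frac r{\sqrt\tau}\big(\phi(z_A)-\phi(e_d)\big).
$$

Unit vectors at angle $\theta\le1$ satisfy $\theta/(2\pi)\le1/2-K\le\theta/2$. By (11), the limit of $\|\phi(z_A)-\phi(e_d)\|^2$ is at most $\tau/2$. Also, $f(W_0;z)/\rho$ has variance $1/2$ at each chosen point $z$. So as $r,m\to\infty$,

$$
\frac{f^{(0)}(V_A;z)}{\rho r}\to\frac{K(z_A,z)-K(e_d,z)}{\sqrt\tau}\quad\text{in probability}.
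$$

At $z=z_A$ the limit is at least $\sqrt\tau/(4\pi)$, and it exceeds the limit at every other chosen point by at least $\sqrt\tau/(24\pi)$. Thus, for large $r$ and $m$, with probability at least $1/2$, all $V_A$ lie in $\mathcal B(r)$ and

$$
f^{(0)}(V_A;z_A)\ge\max\{0,f^{(0)}(V_A;z)\}+\rho r\sqrt\tau/100\qquad\text{for all }A\text{ and all chosen }z\ne z_A.
$$

The function $v\mapsto\ell(-v)$ has slope at least $1/2$ on $[0,\infty)$. Hence the adversarial loss of $V_A$ has one common value at all $v_i$ with $i\in A$, and is smaller by at least $\rho r\sqrt\tau/200$ at the others.

Let $\hat p_i$ be the empirical frequency of $v_i$, and choose $A=\{i:\hat p_i\le1/k\}$. Then

$$
\mathcal R^{(0)}(V_A)-\widehat{\mathcal R}^{(0)}(V_A)\ge\frac{\rho r\sqrt\tau}{400}\sum_i|\hat p_i-1/k|.
$$

If $n\le k/2$, at least half the points are unseen and the sum is at least $1/2$. Otherwise, the second and fourth moments of the binomial distribution give $\mathbb E|\hat p_i-1/k|\ge c/\sqrt{nk}$. In both cases the sum has expectation at least $c\min\{1,\sqrt{d/n}\}$. $\square$

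**Proof of Theorem 4.5(3).** As in Amir et al. (2021), the sample steers gradient descent into directions that only unseen examples penalize.

*Construction.* Let $J$ be the set of pairs $(A,i)$ with $A\subset[2n]$, $|A|=n$, and $i\in[t]$. For $k\in[2n]$, let $J_k=\{(A,i)\in J:k\in A\}$. Take orthonormal vectors $e_0$, $(e_\iota)_{\iota\in J}$, and $e_1',\dots,e_D'$, where $D$ is chosen below. Define

$$
p_l=\frac{e_0+e_l'}{\sqrt2},\qquad v_k=\epsilon\sum_{\iota\in J_k}e_\iota,\qquad z_I=\frac1{\sqrt2}\Big(e_0-\frac1{\sqrt t}\sum_{\iota\in I}e_\iota\Big),
$$

where $I\subseteq J$ has size $t$, and $\epsilon>0$ makes $\|v_k\|=1/(100t)$. All labels are $-1$, so the attack maximizes $f$. The input is $p_1$ with probability $1/2$, and is otherwise a uniformly chosen $v_k$. Set

$$
\mathcal P(p_1)=\{p_l\}_{l\le D}\cup\{e_\iota\}_{\iota\in J},\qquad \mathcal P(v_k)=\{p_l\}_{l\le D}\cup\{v_k\}\cup\{z_I:I\subseteq J_k\}.
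$$

*Three events.* Run all $t$ steps without stopping. Let $x_{ji}'$ be the attack on example $i$ at step $j$, let $c_{ji}=\operatorname{sig}(f(W_j;x_{ji}'))$, and define

$$
F_0=0,\qquad F_{j+1}(x)=F_j(x)-\frac qn\sum_{i=1}^nc_{ji}K(x_{ji}',x).
$$

Fix $\xi>0$ sufficiently small in terms of $n,t,q$. We can arrange that each of the following has probability at least $0.9$.

(a) At least $n/4$ examples equal $p_1$, and at least one does not. This needs only $n\ge C$.

(b) Among the constructed points, only points $p_l$ maximize $f(W_0;\cdot)$. Indeed, as $m\to\infty$, the variables $f(W_0;p_l)/\rho$ converge jointly to Gaussians with a common correlation less than $1$. The maximum of these Gaussians tends to infinity in probability as $D\to\infty$. At the remaining points, whose number does not depend on $D$, the variance of $f(W_0;\cdot)/\rho$ is at most $1/2$. So it suffices to fix $D$ large and then take $m$ large.

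(c) The event $\mathcal E$ holds with $\delta=0.01$, and $|f(W_j;x)-F_j(x)|\le\xi$ for all $j\le t$ and all constructed $x$. Indeed, by (5) this difference is at most

$$
|f(W_0;x)|+CT\omega(\eta\rho t)+T\max_{x'}|\langle\phi(x'),\phi(x)\rangle-K(x',x)|,
$$

with the maximum over constructed points. Here $T=qt$ is fixed, so it suffices to take $\rho$ small and then $m$ large.

Assume all three events. Call $\iota$ *unseen* if it lies in no $J_k$ with $v_k$ in the sample. At least $t$ indices are unseen, because some $n$-element set $A$ avoids all sampled $k$.

*The trajectory.* By (b), every attack at step $0$ is some $p_l$, with coefficient at least $1/4$. Since $K(p_l,p_{l'})\ge1/6$ and $K(p_l,z_I)=1/6$,

$$
F_1(p_l)\le-q/24,\qquad -q/6\le F_1(z_I)\le-q/24,\qquad F_1(e_\iota)=F_1(v_k)=0.
$$

We claim that at each step $j\ge1$, every sampled $v_k$ is attacked at $v_k$, that $p_1$ is attacked at some $e_\iota$ with $F_j(e_\iota)=0$, and that all coefficients are at least $1/4$. Suppose this holds at steps $1,\dots,j-1$, where $1\le j\le t$. Then:

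- $F_j(e_\iota)=0$ if $\iota$ is unseen and has not been attacked, and such an index exists. If $j\ge2$, every other index has $F_j(e_\iota)\le-q\epsilon/(16n)$. In particular, the attacked indices are distinct, and all but possibly the first are unseen.
- $F_j(p_l)=F_1(p_l)\le-q/24$, and $-q/100\le F_j(v_k)\le0$.
- If $v_k$ is sampled and $I\subseteq J_k$, then at most one attacked index lies in $I$. Therefore $F_j(z_I)\le-q/24+q/\sqrt t+q/100\le-q/50$, provided $t\ge10^4$.

For small $\xi$, these gaps and (c) force the claimed attacks at step $j$. The attacked values are at least $-1$, so the coefficients are at least $1/4$. This proves the claim by induction.

*The output is $W_t$.* For $0\le j\le t$, the empirical risk of $W_j$ is within $\xi$ of

$$
\frac1n\Big(\sum_{i:\,x_i=p_1}\ln2+\sum_{i:\,x_i\ne p_1}\ell(-F_j(x_i))\Big).
$$

This expression is nonincreasing in $j$. At the last step, each sampled $F_j(v_k)$ decreases by at least $q\|v_k\|^2/(8n)$. So for small $\xi$, the iterate $W_t$ has strictly the least empirical risk.

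All these empirical risks lie in $[\ln2-q/100-\xi,\ \ln2+\xi]$. Summing (7) with $Z=W_0$ and radius $\eta\rho t$ gives, for large $m$,

$$
\rho^2\|W_j-W_0\|^2\le2qt\,(q/100+2\xi)+q^2t+CT^2\omega(\eta\rho t)\le4q^2t.
$$

Thus $\|W_j-W_0\|\le2\eta\rho\sqrt t\le B$ for all $j\le t$, and $W_{\le t}=W_t$.

*The test risk.* Let $H$ be the set of $t-1$ indices attacked at steps $1,\dots,t-1$. For each $k\in[2n]$, choose $I_k$ of size $t$ with $H\cap J_k\subseteq I_k\subseteq J_k$. For $\iota\in I$ we have $K(e_\iota,z_I)\le-1/(8\sqrt{2t})$, and attacks at the points $v_{k'}$ can only raise $F_j(z_I)$. By (a),

$$
F_t(z_{I_k})\ge-\frac q6+\frac{q\,|H\cap J_k|}{128\sqrt{2t}}.
$$

Each index belongs to exactly half of the sets $J_k$, so $|H\cap J_k|$ averages to $(t-1)/2$ over $k$. Also $\max_\iota F_t(e_\iota)=0$, and $\ell(-v)\ge\ln2+v/2$. It follows that

$$
\mathcal R(W_t)\ge\ln2+\frac q4\left(\frac{t-1}{256\sqrt{2t}}-\frac16\right)-\xi,\qquad \mathcal R(W_0)\le\ln2+\xi.
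$$

For $t\ge C$ and small $\xi$, the difference is at least $cq\sqrt t=cT/\sqrt t$. $\square$
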